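# The Computational Price of Probabilistic Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistically robust learning asks for a classifier that is correct on all but a fraction $\rho$ of the perturbations of a typical input. When a robust classifier exists in an efficiently learnable class, training on random perturbations meets this requirement at a cost of about $1/\rho$. We ask whether any algorithm can do better. For uniform noise on an $\ell_\infty$ ball, none can. Assuming sub-exponentially secure obfuscation and one-way functions, and the strong exponential time hypothesis, we construct a class that is learnable in polynomial time under every distribution, but for which probabilistic robustness cannot be achieved in time $\mathrm{poly}(d)\,\rho^{-\kappa}$ for any $\kappa<1$. The bound allows arbitrary training methods and arbitrary output models. The cost falls if the noise radius is only a fraction $t$ of the radius at which the target is robust. It becomes $(1/\rho)^{\Theta(t^2)}$ in both $\ell_2$ and $\ell_\infty$, and in $\ell_2$ the optimal exponent lies between $t^2/8$ and $t^2$. In $\ell_\infty$, we also show that the boundary of polynomial time is $t^2\log(1/\rho)=\Theta(\log d)$.

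## 1 Introduction

Classifiers trained to minimize average error can be upset by small changes to their inputs. Training against the worst perturbation of each example (Madry et al., 2018) addresses this weakness, but it is expensive and can be computationally intractable (Bubeck et al., 2019).

Robey, Chamon, Pappas and Hassani (2022) proposed a middle course called *probabilistic robustness*, in which a classifier may fail on a fraction $\rho$ of the perturbations of each input. They asked that such a framework (i) interpolate between the average and the worst case, (ii) do so through an interpretable parameter, and (iii) be tractable. The first two properties hold by design. For the third, they gave a sampling-based algorithm and experiments, but no bound on how the cost of learning must grow as $\rho$ decreases. This growth decides whether the framework can deliver the very small failure rates that safety-critical systems require.

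Plain sampling needs about $1/\rho$ draws to see a failure of probability $\rho$. There are good reasons to hope for better. A learner can inspect its own model and search for errors. It may not even need to find them, since a vote over nearby inputs can remove rare errors at prediction time. In this paper we determine how much all such methods can gain. Our contributions are as follows.

- **The price of $\rho$.** For uniform noise on the $\ell_\infty$ ball, the setting of the experiments of Robey et al., the optimal exponent of $1/\rho$ is exactly one.
- **A faster algorithm.** If the noise radius is a fraction $t$ of the target's robust radius, the cost drops to $(1/\rho)^{t^2+o(1)}$ in $\ell_2$ and $(1/\rho)^{O(t^2)}$ in $\ell_\infty$.
- **Matching lower bounds.** No algorithm improves these exponents by more than a constant factor. In $\ell_2$ the factor is at most eight.
- **The tractable part of the spectrum.** In $\ell_\infty$, polynomial time always suffices if $t^2\log(1/\rho)=O(\log d)$, and can fail if $t^2\log(1/\rho)=\omega(\log d)$.

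The algorithms are unconditional. The lower bounds rest on the assumptions stated in Section 3.2.

## 2 Efficient robust learning

We consider binary classification with data $(x,y)\sim\mathfrak D$ on $\mathbb R^d\times\{0,1\}$. Fix $p\in\{2,\infty\}$ and let $\Delta_R=\{\delta:\|\delta\|_p<R\}$.

A *task* is a sequence of classes $\mathcal H_d$ with efficiently computable radii $R=R_d$. Members of $\mathcal H_d$ have descriptions of length $\mathrm{poly}(d)$ and read a fixed set of $\mathrm{poly}(d)$ binary digits of their input. We suppress rounding errors in sampling continuous noise, which can be made exponentially small at polynomial cost.

A task is *efficiently learnable* if it is PAC learnable in polynomial time. That is, for every $h\in\mathcal H_d$ and **every** input distribution, one algorithm uses examples labeled by $h$ and time $\mathrm{poly}(d,1/\varepsilon)$ to output a circuit with expected error at most $\varepsilon$.

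The distribution $\mathfrak D$ is *robustly realizable* if some $h\in\mathcal H_d$ satisfies $h(x+\delta)=y$ for all $\delta\in\Delta_R$, almost surely. In this case accuracy and robustness do not conflict. Since $\log|\mathcal H_d|\le\mathrm{poly}(d)$, polynomially many examples also suffice for adversarial robustness. The remaining obstacle is computation.

**Limits of known hardness results.** Bubeck et al. (2019) and Degwekar et al. (2019) construct problems that are easy to learn but hard to learn robustly. Their easy learner exploits a particular data distribution, in which a fragile coordinate reveals the label. It need not work on perturbed data. These results therefore do not measure the cost of robustness for someone who can learn under any distribution.

**Limits of known reductions.** Montasser et al. (2020) reduce adversarially robust learning to standard learning by enumerating perturbations, and prove lower bounds on the number of oracle calls. Ashtiani et al. (2023) allow a gap between two radii and analyze training on noise followed by smoothing, with overhead exponential in $d$. Lange et al. (2026) give efficient robust learners under geometric assumptions. They also describe concurrent work on distribution-free correction of a classifier, where a loss of about $\sqrt d$ in radius is unavoidable. All of these results concern the endpoint $\rho=0$.

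**Between the endpoints.** The statistical side of the spectrum is studied by Robey et al. (2022) and Raman et al. (2023), and at $\rho=0$ by Montasser (2026) and Hanneke and Shaeiri (2026). Rice et al. (2021) and Zhang et al. (2026) replace uniform sampling by distributions that favor high loss. We know of no earlier tight bound on running time as a function of $\rho$.

## 3 The exponent of probabilistic robustness

### 3.1 Measuring the cost

For a rational $t\in(0,1]$, let $\mathfrak r$ be uniform on $\Delta_{tR}$. The probabilistically robust risk is

$$
\mathrm{PR}(f;\rho)=\mathbb P_{(x,y)\sim\mathfrak D}\Big[\ \mathbb P_{\delta\sim\mathfrak r}[f(x+\delta)\ne y]>\rho\ \Big].
$$

**Definition 3.1.** A task *admits exponent* $\kappa$ if there is a randomized algorithm with the following property. For all large $d$, all $\varepsilon,\rho\in(0,1/2)$ and every robustly realizable $\mathfrak D$, it uses examples from $\mathfrak D$ and time $\mathrm{poly}(d,1/\varepsilon)\,\rho^{-\kappa}$ to output a circuit $f$ with $\mathbb E\,\mathrm{PR}(f;\rho)\le\varepsilon$. We set

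$$
\kappa_p(t)=\inf\{\kappa:\text{ every efficiently learnable task admits exponent }\kappa\}.
$$

The circuit $f$ need not belong to $\mathcal H_d$. It may spend as much computation on one prediction as the algorithm spent on training.

### 3.2 Assumptions

**(A1) Sub-exponentially secure indistinguishability obfuscation and one-way functions exist.** See Jain et al. (2021) for constructions of obfuscation. Taking the security parameter to be a large polynomial in $d$ gives two polynomial-time primitives (see Sahai and Waters, 2014). Here "indistinguishable" means that circuits of size $2^{d^2}$ have advantage $o(1)$.

- An *obfuscator* $\mathcal O$ preserves the function computed by a circuit. If $C$ and $C'$ have the same size and compute the same function, then $\mathcal O(C)$ and $\mathcal O(C')$ are indistinguishable.
- A *puncturable pseudorandom function* $F_K$ has, for each input $i^*$, a punctured key that evaluates it everywhere except at $i^*$. Given that key, $F_K(i^*)$ is indistinguishable from uniform.

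**(A2) The randomized strong exponential time hypothesis holds.** We use only the following consequence, obtained by sparsification (Impagliazzo et al., 2001) and isolation (Valiant and Vazirani, 1986). For no $\eta>0$ can a bounded-error algorithm decide, in time $2^{(1-\eta)n}$, the satisfiability of circuits with $n$ inputs, at most $n^3$ gates and at most one satisfying assignment.

## 4 Computational properties of probabilistic robustness

### 4.1 The optimal exponent

**Theorem 4.1.** *Assume (A1) and (A2). Then*

$$
\kappa_\infty(1)=1 .
$$

*Moreover, there is an absolute constant $C$ such that for every $t$,*

$$
\frac{t^2}{8}\le\kappa_2(t)\le t^2,\qquad\qquad \frac{t^2}{400}\le\kappa_\infty(t)\le\min\{1,Ct^2\}.
$$

*The upper bounds hold without the assumptions.*

The theorem has three consequences.

First, when the noise fills the robust $\ell_\infty$ ball, plain sampling has the optimal exponent. Importance sampling, adversarial search and test-time voting cannot lower it in general. This is not confined to exponentially small $\rho$: it already holds at $\rho=2^{-\Theta(\log^2 d)}$ (Remark B.6).

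Second, a margin in radius lowers the exponent quadratically. If the target is robust at three times the $\ell_2$ noise radius, the cost is about the ninth root of $1/\rho$.

Third, an adversarially robust classifier is probabilistically robust at every level. The tasks in the proof therefore show that adversarial learning at $\ell_\infty$ radius $tR$ can require time $2^{\Omega(t^2d)}$, even for a class learnable in polynomial time. At $t=1$, they rule out time $2^{(1-\eta)d}$.

### 4.2 The boundary of polynomial time

We next let both parameters vary with the dimension.

**Theorem 4.2.** *Let $p=\infty$, and let $t(d)\in(0,1]$ and $\rho(d)\in[2^{-d},1/2)$ be rationals computable in time $\mathrm{poly}(d)$.*

1. *If $t^2\log(1/\rho)=O(\log d)$, then for every efficiently learnable task, $\mathbb E\,\mathrm{PR}(f;\rho)\le\varepsilon$ can be achieved on all robustly realizable distributions in time $\mathrm{poly}(d,1/\varepsilon)$.*
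2. *Assume (A1) and (A2). If $t^2\log(1/\rho)=\omega(\log d)$, then there is an efficiently learnable task for which this is impossible, even with $\varepsilon=1/10$.*

### 4.3 Why rare errors cannot be removed

Obfuscation makes it easy to hide rare errors in a given classifier. A lower bound for learning must also prevent those errors from being voted away, and the class must stay learnable under distributions that concentrate on them.

For the first requirement, we give each data point a hidden *twin* with the opposite label. The two noise balls overlap in a fraction of about $\rho$ of their volume. The learner can recover an obfuscated program that classifies almost all perturbations correctly, but on the overlap this program does not reveal which twin is real.

For the second requirement, the program releases its secret key when shown errors near two different data points. A sample that exposes the program's errors thus lets the learner recover the target exactly. The proof in Appendix B shows that, from clean data, doing better than the program is as hard as solving satisfiability.

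Hiding a satisfiability instance in an obfuscated program follows Komargodski et al. (2014), and Ilango and Lombardi (2025) develop fine-grained versions of that idea. We use the puncturing method of Sahai and Waters (2014). Spreading a secret across examples is in the spirit of Decatur et al. (1999). Goldwasser et al. (2022) study hidden errors in a given model and their removal by smoothing.

## 5 An algorithm that beats plain sampling

The algorithm trains with more noise than it will meet and adds the difference at prediction time. This is the perturb-and-smooth scheme (Cohen et al., 2019; Ashtiani et al., 2023). Our point is that it raises the probability of failure to a power.

> **Algorithm 1.** Given distributions $\mathfrak q,\mathfrak s$ and an exponent $\kappa$:
>
> 1. Set $\alpha=(\rho/2)^{\kappa}/d$.
> 2. Learn $g$ to expected error $\varepsilon\alpha/2$ from examples $(x+\delta,y)$, where $(x,y)\sim\mathfrak D$ and $\delta\sim\mathfrak q$.
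> 3. Draw $\xi_1,\dots,\xi_M\sim\mathfrak s$, where $M=\lceil18\ln(4/(\varepsilon\rho))\rceil$.
> 4. Output $f(z)=\mathrm{majority}\{g(z+\xi_1),\dots,g(z+\xi_M)\}$.

The analysis uses a set-spreading inequality of the kind introduced by Ahlswede and Gács (1976). For a Borel set $S\subseteq\mathbb R^d$, write

$$
B_S=\{\delta\in\Delta_{tR}:\ \mathbb P_{\xi\sim\mathfrak s}[\delta+\xi\in S]>1/3\}.
$$

**Lemma 5.1.** *In each case below, for all large $d$, there are efficiently samplable distributions $\mathfrak q$ on $\Delta_R$ and $\mathfrak s$ on $\mathbb R^d$ such that*

$$
\mathfrak r(B_S)\le\big(d\,\mathfrak q(S)\big)^{1/\kappa}\qquad\text{for every }S.
$$

- *(a) $\kappa=1$.*
- *(b) $p=2$, and $t,\kappa$ are fixed with $t^2<\kappa<1$.*
- *(c) $p=\infty$, $t\le1/6$ and $\kappa=C_0t^2$, for an absolute constant $C_0$. Here $d\ge8$ suffices.*

**Proposition 5.2.** *In each case of Lemma 5.1, for every efficiently learnable task and robustly realizable $\mathfrak D$, Algorithm 1 achieves $\mathbb E\,\mathrm{PR}(f;\rho)\le\varepsilon$ in time*

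$$
\mathrm{poly}\big(d,\log\tfrac1{\varepsilon\rho}\big)\cdot\varepsilon^{-1}\rho^{-\kappa}.
$$

*The output has size $\mathrm{poly}(d,\log\frac1{\varepsilon\rho})$.*

Both statements are proved in Appendix A. They give the upper bounds in Theorem 4.1 and part 1 of Theorem 4.2. For $p=\infty$ and $t>1/6$, use case (a) and $1\le36t^2$.

## 6 Conclusion

We determined the cost of probabilistic robustness relative to ordinary learning. The exponent of $1/\rho$ is exactly one for uniform noise on the full $\ell_\infty$ ball, and it scales with the square of the relative noise radius in both $\ell_2$ and $\ell_\infty$.

Several questions remain. Apart from $\kappa_\infty(1)$, we obtain the exponents only up to constant factors, and we do not know whether $\kappa_2(t)=t^2$. Our hard instances in $\ell_2$ have $\rho=2^{-\Theta(d)}$. The hard classes are cryptographic, so they limit general methods but leave room for faster algorithms for particular models. Finally, our lower bounds apply a fortiori to agnostic learning, whereas our algorithm relies on robust realizability.

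## Appendix A. Proofs concerning the algorithm

### A.1 Proof of Lemma 5.1

Scale so that $R=1$.

**Case (a).** Take $\mathfrak q=\mathfrak r$ and let $\mathfrak s$ be the point mass at $0$.

**Case (b).** Choose $\kappa'\in(t^2,\kappa)$ and put $\sigma^2=t^2/\kappa'$, so that $t<\sigma<1$. Write $\gamma_a=\mathcal N(0,a^2I/d)$. Let $\mathfrak s=\gamma_{\sqrt{\sigma^2-t^2}}$, and let $\mathfrak q$ be $\gamma_\sigma$ conditioned on $\Delta_1$. The set $S'=S\cap\Delta_1$ satisfies $\gamma_\sigma(S')\le\mathfrak q(S)$.

For $\delta\in\Delta_t$, the variable $\|\delta+\xi\|_2^2$ has mean at most $\sigma^2$ and variance $O(1/d)$. Hence $\delta+\xi\in\Delta_1$ with probability at least $11/12$ for large $d$. Every $\delta\in B_S$ therefore satisfies $\mathbb P_\xi[\delta+\xi\in S']>1/4$.

Now draw $\delta\sim\gamma_t$. Then $\delta+\xi\sim\gamma_\sigma$, and the pairs $(\delta_j,\delta_j+\xi_j)$ are independent Gaussian pairs with correlation $\sqrt{\kappa'}$. Gaussian hypercontractivity (Nelson, 1973) states that for $m>1$,

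$$
\big\|\mathbb E[\psi(\delta+\xi)\mid\delta]\big\|_m\le\|\psi(\delta+\xi)\|_{1+\kappa'(m-1)} .
$$

Choose a constant $m$ with $m/(1+\kappa'(m-1))\ge1/\kappa$ and take $\psi=\mathbb I_{S'}$. Markov's inequality gives $\gamma_t(B_S)\le4^m\mathfrak q(S)^{1/\kappa}$.

The density of $\mathfrak r$ with respect to $\gamma_t$ is at most $\Gamma(d/2+1)(2e/d)^{d/2}=O(\sqrt d)$. Since $4^m\cdot O(\sqrt d)\le d^{1/\kappa}$ for large $d$, the claim follows.

**Case (c).** Let $\mathfrak s$ have independent coordinates with density $k(z)=c\,(1-t-|z|)_+^2$, where $c=\frac32(1-t)^{-3}\le3$. Let $\mathfrak q=\mathfrak r*\mathfrak s$, which is a distribution on $\Delta_1$.

We first work in one dimension. For $|z|<1$, put $a=1-|z|$ and $b=\min\{a,t\}$. As $x$ ranges over $(-t,t)$, the quantity $(1-t-|z-x|)_+$ stays in $[(a-2t)_+,a]$. So the oscillation of $x\mapsto k(z-x)$ is at most $4cab$.

The same quantity is at least $a/2$ on an interval of $x$ of length $b/2$. If $|z|\ge t$, take the end of $(-t,t)$ nearest to $z$. If $|z|<t$, any $x$ works because $1-3t\ge1/2$. Thus the density of $\mathfrak q$ at $z$ is at least $ca^2b/(16t)$.

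For any distribution $\nu$ on $(-t,t)$, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality now give

$$
\mathrm{KL}(\nu*\mathfrak s\,\|\,\mathfrak q)\le\mathrm{TV}(\nu,\mathfrak r)^2\int_{-1}^1\frac{(4cab)^2}{ca^2b/(16t)}\,dz\le768\,t^2\,\mathrm{KL}(\nu\,\|\,\mathfrak r).
$$

This inequality extends to $d$ dimensions. Let $X\sim\nu$ and $Z=X+\xi$, and let $\mathfrak r_1,\mathfrak q_1$ be the one-dimensional marginals. Then

$$
\begin{aligned}
\mathrm{KL}(\nu*\mathfrak s\|\mathfrak q)&=\sum_j\mathbb E\,\mathrm{KL}(P_{Z_j|Z_{<j}}\|\mathfrak q_1)\le768t^2\sum_j\mathbb E\,\mathrm{KL}(P_{X_j|Z_{<j}}\|\mathfrak r_1)\\
&\le768t^2\sum_j\mathbb E\,\mathrm{KL}(P_{X_j|X_{<j}}\|\mathfrak r_1)=768t^2\,\mathrm{KL}(\nu\|\mathfrak r).
\end{aligned}
$$

The second inequality uses convexity and the independence of $X_j$ and $Z_{<j}$ given $X_{<j}$.

If $\mathfrak r(B_S)>0$, let $\nu$ be $\mathfrak r$ conditioned on $B_S$. Then $(\nu*\mathfrak s)(S)>1/3$, and data processing applied to $\mathbb I_S$ gives

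$$
\tfrac13\ln\frac1{\mathfrak q(S)}-\ln2\le768t^2\ln\frac1{\mathfrak r(B_S)} .
$$

Hence $\mathfrak r(B_S)\le(8\mathfrak q(S))^{1/(C_0t^2)}$ with $C_0=2304$. ∎

### A.2 Proof of Proposition 5.2

Since $\mathfrak q$ is a distribution on $\Delta_R$, the examples in step 2 are labeled by a member of $\mathcal H_d$. By Schapire (1990), an efficiently learnable class can be learned to expected error $\varepsilon'$ in time $\mathrm{poly}(d,\log(1/\varepsilon'))/\varepsilon'$, with hypotheses of size $\mathrm{poly}(d,\log(1/\varepsilon'))$. This gives the bounds on time and size.

Let $S=\{\delta:g(x+\delta)\ne y\}$. By Markov's inequality, $\mathfrak q(S)\le\alpha$ with probability at least $1-\varepsilon/2$ over $(g,x,y)$. In that event, Lemma 5.1 gives $\mathfrak r(B_S)\le\rho/2$.

For each $\delta\in\Delta_{tR}\setminus B_S$, Hoeffding's inequality bounds the probability of a wrong majority by $e^{-M/18}\le\varepsilon\rho/4$. So with probability at least $1-\varepsilon/2$, the errors of $f$ outside $B_S$ have $\mathfrak r$-measure at most $\rho/2$. A union bound gives $\mathbb E\,\mathrm{PR}(f;\rho)\le\varepsilon$. ∎

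## Appendix B. Hardness proofs

### B.1 From twin codes to hard tasks

Throughout, integer vectors have entries of $O(\log d)$ bits. For parameters $D$ and $r$, let

$$
E=\{e\in\mathbb Z^D:\ \|e+\tfrac12\mathbf 1\|_2\le r\sqrt D\}.
$$

**Definition B.1.** A *twin code* for $E$ with $\lambda$ message bits consists of a circuit $u:\{0,1\}^\lambda\to\{\pm1\}^D$ and a circuit $\mathsf{List}$, mapping integer vectors to lists of messages, such that

$$
s\in\mathsf{List}(e)\cup\mathsf{List}(e-u(s))\qquad\text{for all }s\text{ and all }e\in E. \tag{B.1}
$$

Twin codes are *constructible* if a randomized $\mathrm{poly}(d)$-time algorithm outputs circuits that satisfy (B.1) with probability $1-o(1)$.

Call the last $D$ coordinates of $\mathbb R^d$ the *payload* and the others the *header*. Let

$$
\mu=\mathfrak r\big(\Delta_{tR}+(0,u)\big)
$$

be the overlap of two noise balls whose payloads differ by $u\in\{\pm1\}^D$. By symmetry, $\mu$ does not depend on $u$.

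**Proposition B.2.** *Let $\lambda,D,r,R,t,\rho$ be efficiently computable functions of $d$, with $\lambda=\omega(\log d)$, $\lambda\le D\le d-\lceil2d/\log_2d\rceil$ and $R\le d$. Suppose that:*

1. *the coordinatewise floor of the payload of every $\delta\in\Delta_R$ lies in $E$;*
2. *$E$ has constructible twin codes with $\lambda$ message bits;*
3. *$\mu\ge10\rho$.*

*Under (A1), there is an efficiently learnable task of radius $R$ with the following property. Suppose an algorithm with running time $T(d)=o(2^\lambda)$ achieves $\mathbb E\,\mathrm{PR}(f;\rho)\le1/10$ on all robustly realizable distributions, for all large $d$. Then satisfiability of circuits with $\lambda$ inputs, at most $\lambda^4$ gates and at most one solution can be decided with bounded error in time $T\cdot\mathrm{poly}(d)$.*

*Proof.* **Step 1: the program.** Identify $\{0,1\}^\lambda$ with the field $\mathbb F$ of order $2^\lambda$. Let $W\in[d^2,2d^2)$ be a power of two. Generate a code $(u,\mathsf{List})$, a key $K$, and uniform $a_0,a_1\in\mathbb F$. For each *index* $i\in\mathbb F$, define

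$$
(y_i,w_i)=F_K(i)\in\{0,1\}\times\{0,\dots,W-1\}^D,\qquad s_i=a_1i+a_0,
$$

$$
v_i=w_i-(1-y_i)\,u(s_i).
$$

The positive twin is $v_i$ and the negative twin is $v_i+u(s_i)$. The real point $w_i$ is the twin with label $y_i$. For $\zeta\in\mathbb Z^D$, define the true label and the public prediction by

$$
Y(i,\zeta)=y_i\cdot\mathbb I[\zeta-w_i\in E],
$$

$$
P(i,\zeta)=\mathbb I[\zeta-v_i\in E\ \text{ and }\ s_i\notin\mathsf{List}(\zeta-v_i)].
$$

If (B.1) holds, then

$$
P(i,\zeta)\ne Y(i,\zeta)\quad\Longrightarrow\quad s_i\in\mathsf{List}(\zeta-w_i). \tag{B.2}
$$

For $y_i=1$ this is immediate, since $v_i=w_i$. For $y_i=0$, a disagreement means $P(i,\zeta)=1$. Applying (B.1) to $e=\zeta-v_i$ then gives the claim, because $e-u(s_i)=\zeta-w_i$.

Let $C$ be a circuit with two modes.

- *Predict.* On input $(i,\zeta)$, output $P(i,\zeta)$.
- *Release.* On input $(i,\zeta,i',\zeta')$, output $K$ if $i\ne i'$ and $P\ne Y$ at both $(i,\zeta)$ and $(i',\zeta')$. Otherwise output $\bot$.

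Pad $C$ and its variants below to a common size $\mathrm{poly}(d)$, and let $\Pi=\mathcal O(C)$. Write the description of $\Pi$ as the coefficients of a polynomial $G$ over $\mathbb F$ of degree less than $\Lambda$, for a fixed $\Lambda=\mathrm{poly}(d)$.

**Step 2: the task.** A header encodes a pair $(i,\tau)\in\mathbb F^2$ in base $d$, with one digit per coordinate, multiplied by $2\lceil R\rceil$. The bound on $D$ leaves enough coordinates for this. Rounding to the nearest multiple of $2\lceil R\rceil$ recovers the header after any perturbation in $\Delta_R$.

Given $z$, decode its header as $(i,\tau)$ and let $\zeta$ be the floor of its payload. Set

$$
h(z)=\mathbb I[\tau=G(i)]\cdot Y(i,\zeta).
$$

If the header is malformed or $\|z\|_\infty>d^3$, set $h(z)=0$. The hypotheses in Step 3 do the same. The class $\mathcal H_d$ consists of the functions $h$ arising from all outcomes of the random choices in Step 1.

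Let $x_i$ have header $(i,G(i))$ and payload $w_i$. Let $\mathfrak D$ be the law of $(x_i,y_i)$ for uniform $i$. By condition 1, $h(x_i+\delta)=y_i$ for all $\delta\in\Delta_R$, so $\mathfrak D$ is robustly realizable.

**Step 3: the task is efficiently learnable.** By Occam's razor (Blumer et al., 1987), it suffices to fit any sample labeled by $h$, in polynomial time, with a hypothesis of size $\mathrm{poly}(d)$ independent of the sample size.

For a fixed header, $h$ is a linear threshold function of $(\zeta,\|\zeta\|_2^2)$. Linear programming therefore fits the examples with that header by a threshold function of bit size $\mathrm{poly}(d)$. Call this a *local fit*.

If the positive examples have fewer than $\Lambda$ distinct indices, use a local fit on each of their headers and predict $0$ elsewhere.

Otherwise, interpolate $G$ from the positive examples and recover $\Pi$. Let $J$ be the set of indices of examples that have $\tau=G(i)$ and a label different from $\Pi(i,\zeta)$.

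- If $|J|\ge2$, the release mode returns $K$. Output $h$ itself.
- If $|J|\le1$, predict $0$ when $\tau\ne G(i)$. When $\tau=G(i)$, use a local fit if $i\in J$ and $\Pi(i,\zeta)$ otherwise.

In every case the hypothesis is consistent and has size $\mathrm{poly}(d)$.

**Step 4: the satisfiability test.** Let $\varphi$ be a circuit as in the statement. Generate a code, a key $K$, and uniform $i^*,s^*,c\in\mathbb F$. Define $P^\varphi(i,\zeta)$ as follows.

- If $i=i^*$, evaluate the formulas for $v_i$ and $P$ with $s^*$ in place of $s_i$.
- If $i\ne i^*$, search for $s\in\mathsf{List}(\zeta-w_i)$ such that
$$
\varphi\Big(c+\frac{s-s^*}{i-i^*}\Big)=1 .
$$
If one is found, evaluate the formulas with $s$ in place of $s_i$. Otherwise output $Y(i,\zeta)$.

Let $C^\varphi$ be $C$ with $P^\varphi$ in place of $P$ in both modes. Set $\Pi=\mathcal O(C^\varphi)$, form $G$ and $\mathfrak D$, and run the learner for at most $T$ steps to obtain $f$. Reject if it gives no output.

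Put $(y^*,w^*)=F_K(i^*)$ and $v^*=w^*-(1-y^*)u(s^*)$. Consider the two points with header $(i^*,G(i^*))$ and payloads $v^*$ and $v^*+u(s^*)$. Draw $z^*$ uniformly from the intersection of their balls of radius $tR$. This is a convex body, so it can be sampled in polynomial time up to error $o(1)$ (Dyer et al., 1991).

**Accept if $f(z^*)=y^*$.** The test takes time $T\cdot\mathrm{poly}(d)$.

**Step 5: satisfiable instances.** Suppose $\varphi$ has the unique solution $a$, and that (B.1) holds, which fails with probability $o(1)$. Put $a_1=a-c$ and $a_0=s^*-a_1i^*$. Then $a_0,a_1,i^*$ are independent and uniform.

For $i\ne i^*$, the search succeeds exactly when $s_i\in\mathsf{List}(\zeta-w_i)$, and it then finds $s_i$. When it fails, $P=Y$ by (B.2). So $C^\varphi$ and $C$ compute the same function. Replacing $\mathcal O(C^\varphi)$ by $\mathcal O(C)$ changes the acceptance probability by $o(1)$, since the rest of the test has size $2^{O(d)}$.

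After this replacement, $(x_{i^*},y^*)$ is a fresh example from $\mathfrak D$. With probability at least $9/10$, $f$ errs on at most a fraction $\rho$ of its noise ball. The point $z^*$ is uniform on a subset of that ball of relative volume at least $10\rho$. Hence the test accepts with probability at least $4/5-o(1)$.

**Step 6: unsatisfiable instances.** Now every search fails, so $P^\varphi=Y$ at all indices other than $i^*$. The release mode always outputs $\bot$. At $i^*$, the prediction depends only on $(v^*,s^*)$. We make three changes, each altering the acceptance probability by $o(1)$.

1. Replace $C^\varphi$ by the equivalent circuit that contains only the code, the key punctured at $i^*$, and $(i^*,v^*,s^*)$. This uses the security of $\mathcal O$.
2. Reject if a training example has index $i^*$. This has probability at most $T/2^\lambda$. All other examples can be generated from $G$ and the punctured key.
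3. Replace $(y^*,w^*)$ by a uniform pair. This uses the security of $F$.

In the resulting experiment, $f$ and $z^*$ depend on $(y^*,w^*)$ only through $v^*$. Given the code and $s^*$, the vector $v^*$ is uniform on a box of side $W$ if $y^*=1$, and uniform on that box shifted by $-u(s^*)$ if $y^*=0$. These laws are within total variation distance $D/W\le1/d$. So the test accepts with probability at most $1/2+o(1)$.

A constant number of repetitions distinguishes the two cases. ∎

### B.2 Constructing twin codes

**Lemma B.3.** *For $r=1/2$, there are constructible twin codes with $\lambda=D$.*

*Proof.* Here $E=\{-1,0\}^D$. Let $u(s)_j=2s_j-1$. For $e\in E$, the $j$th coordinate of $e-u(s)$ is negative exactly when $s_j=1$. Let $\mathsf{List}$ output the single message that marks the negative coordinates of its input. ∎

The other two constructions use random blocks. Say that $v\in\mathbb Z^b$ *flags* $g\in\{\pm1\}^b$ if $|\langle v,g\rangle|\ge b/2$. Since $\langle v,g\rangle-\langle v-g,g\rangle=b$,

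$$
\text{at least one of }v\text{ and }v-g\text{ flags }g. \tag{B.3}
$$

For uniform $g$, Hoeffding's inequality gives

$$
\mathbb P[v\text{ flags }g]\le2\exp\big(-b^2/(8\|v\|_2^2)\big). \tag{B.4}
$$

We also use list recovery of folded Reed–Solomon codes (Guruswami and Rudra, 2008; Guruswami and Wang, 2013):

> For all $L$ and $\eta>0$ there is an $m$ such that, for all large $k$ and every power of two $q>mk$, there is a code of length $k$ and rate at least $1/4-\eta$ over an alphabet of size $q^m$ with the following property. Given at most $L$ candidate symbols per position, one can find all codewords that match a candidate in at least $k/4$ positions. Encoding and recovery take time $q^{O_{L,\eta}(1)}$.

**Lemma B.4.** *Fix rationals $A>0$ and $0<\beta<1/(64(A+2)^2)$. For $r=A+1/2$ and $D=\Theta(d)$, there are constructible twin codes with $\lambda=\lfloor\beta D/\ln2\rfloor$.*

*Proof.* Write $B=A+2$ and fix $\eta>0$ with $\beta<(1/4-\eta)/(16B^2(1+2\eta))$. The constant $L$ is chosen below in terms of $A$ and $\eta$ only. Let $m$ be as in the cited result, let $q$ be the least power of two above $mD$, and set

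$$
N=q^m,\qquad b=\lceil16B^2(1+2\eta)\ln N\rceil,\qquad k=\lfloor D/b\rfloor .
$$

For large $d$, the folded code has at least $(1/4-\eta)k\log_2N\ge\lambda$ message bits.

Draw independent uniform $g_1,\dots,g_N\in\{\pm1\}^b$. Obtain $u(s)$ by encoding $s$ and replacing each symbol $a$ by $g_a$. Fill the leftover coordinates with ones.

Let $V=\{v\in\mathbb Z^b:\|v\|_2^2\le2B^2b\}$. Its members have $\ell_1$ norm at most $2Bb$, so $|V|\le2^{(2B+2)b}\le N^{c}$, where $c$ depends only on $A$ and $\eta$. By (B.4), each $v\in V$ flags each $g_a$ with probability at most $2N^{-1-2\eta}\le N^{-1-\eta}$. It therefore flags $L$ or more of them with probability at most $N^{-\eta L}$. Take $L=\lceil(c+1)/\eta\rceil$. With probability at least $1-1/N$, every $v\in V$ flags fewer than $L$ vectors.

The circuit $\mathsf{List}$ collects the flagged symbols of each block, ignores blocks with $L$ or more, and runs list recovery.

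If $e\in E$, then $\|e\|_2^2\le(A+1)^2D<(A+1)^2(k+1)b$. So at least $k/2$ blocks satisfy $\|e_j\|_2^2\le2(A+1)^2b$. For each such block, both $e_j$ and $e_j-u(s)_j$ lie in $V$, and by (B.3) one of them flags the correct symbol. Thus one of $e$ and $e-u(s)$ has the correct symbol among its candidates in at least $k/4$ positions. This proves (B.1). ∎

**Lemma B.5.** *Let $r=1/t+1/2$, $D\le d$ and $t^2D=\omega(\log d)$. There are constructible twin codes with $\lambda=\omega(\log d)$ and $\lambda\le D$.*

*Proof.* Put

$$
\ell=\lceil\log_2d\rceil,\qquad n=\Big\lfloor\Big(\frac{t^2D}{5000\,\ell}\Big)^{1/4}\Big\rfloor,\qquad b=\lfloor D/n^2\rfloor,\qquad N=2^{4\ell},\qquad\lambda=n\ell .
$$

Then $n\to\infty$ and $\lambda\le D$. View a message as $n$ symbols of $\ell$ bits, and let $s_{\le j}$ be its prefix of length $j$.

*Hashing prefixes.* Draw a $2d^5$-wise independent map $\chi$ from nonempty prefixes to $[N]$. A random polynomial over a binary field gives such a map with a description of size $\mathrm{poly}(d)$. For $U\subseteq[N]$, a prefix *survives* if $\chi$ maps it and all of its nonempty prefixes into $U$.

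Fix $U$ with $|U|\le2d^2$. Generate the survivors level by level, stopping at the first level with at least $d^3$ of them. This evaluates $\chi$ at no more than $2d^5$ distinct points, so the values seen are independent and uniform. The probability of stopping at a given level is at most

$$
\binom{2^\ell d^3}{d^3}\Big(\frac{2d^2}{N}\Big)^{d^3}\le(4e/d)^{d^3}.
$$

There are $2^{O(d^2\log d)}$ choices of $U$. So with probability $1-o(1)$, every such $U$ has fewer than $d^3$ survivors at every level.

*Blocks.* Draw independent uniform $g_{a,a'}\in\{\pm1\}^b$ for $(a,a')\in[N]^2$. Let $V=\{v\in\mathbb Z^b:\|v\|_2\le3\sqrt D/t\}$. Since $3\sqrt D/t\le d$, we have $|V|\le(2d+1)^d$. By (B.4) and $b\ge D/(2n^2)$, each $v\in V$ flags each vector with probability at most

$$
2\exp\big(-t^2D/(288n^4)\big)\le2e^{-17\ell}\le N^{-4}.
$$

It flags $d$ or more vectors with probability at most $N^{-2d}\le d^{-8d}$. So with probability $1-o(1)$, every $v\in V$ flags fewer than $d$.

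*The code.* The vector $u(s)$ has $n^2$ blocks. Block $(j,j')$ is $g_{\chi(s_{\le j}),\,\chi(s_{\le j'})}$, and leftover coordinates are ones.

Given $e$, ignore blocks that flag $d$ or more vectors. Let $U(e)$ contain both subscripts of every vector flagged by a remaining block, so that $|U(e)|\le2n^2d\le2d^2$. Let $\mathsf{List}(e)$ be the set of full messages that survive for $U(e)$. It is computed level by level, with the empty list returned if any level reaches $d^3$ survivors.

Let $e\in E$. Both $e$ and $e-u(s)$ have norm at most $(1/t+2)\sqrt D\le3\sqrt D/t$, so all of their blocks lie in $V$. If $\chi(s_{\le j})\in U(e)$ for all $j$, then $s\in\mathsf{List}(e)$.

Otherwise, fix $j$ with $\chi(s_{\le j})\notin U(e)$. For every $j'$, block $(j,j')$ of $e$ fails to flag the corresponding block of $u(s)$. By (B.3), block $(j,j')$ of $e-u(s)$ flags it. Hence $\chi(s_{\le j'})\in U(e-u(s))$ for all $j'$, and $s\in\mathsf{List}(e-u(s))$. ∎

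### B.3 Lower bounds in Theorem 4.1

Take $D=d-\lceil2d/\log_2d\rceil=(1-o(1))d$. In each case below, $\lambda=\Theta(d)$ and $\lambda(d+1)-\lambda(d)=O(1)$. An instance from (A2) with $n$ inputs can therefore be padded to $\lambda(d)=n+O(1)$ inputs, with the new inputs forced to zero.

Suppose the task of Proposition B.2 admits an exponent $\kappa<\lim\lambda/\log_2(1/\rho)$. Then $T\cdot\mathrm{poly}(d)\le2^{(1-\eta)n}$ for some $\eta>0$ and all large $n$, contradicting (A2). Thus

$$
\kappa_p(t)\ge\lim_{d\to\infty}\frac{\lambda}{\log_2(1/\rho)}. \tag{B.5}
$$

**The case $p=\infty$, $t=1$.** Take $R=1$ and $r=1/2$. Floors of payload perturbations lie in $\{-1,0\}^D=E$, and $\mu=2^{-D}$. With $\rho=2^{-D}/10$, Lemma B.3 and (B.5) give $\kappa_\infty(1)\ge1$.

In the remaining cases, the payload of every $\delta\in\Delta_R$ has Euclidean norm at most $A\sqrt D$. Condition 1 of Proposition B.2 then holds with $r=A+1/2$, and we use Lemma B.4.

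**The case $p=\infty$, general $t$.** Take $A=R=1/t$. Again $\mu=2^{-D}$, and we set $\rho=2^{-D}/10$. Letting $\beta$ approach its upper limit gives

$$
\kappa_\infty(t)\ge\frac1{64\ln2\,(1/t+2)^2}\ge\frac{t^2}{576\ln2}\ge\frac{t^2}{400}.
$$

**The case $p=2$.** Take $A>1/t$ and $R=A\sqrt D$, and put $\theta=1/(2tA)$. After scaling, the two noise balls are unit balls with centers at distance $2\theta$. Their intersection contains a cone of height $1-\theta$ over a $(d-1)$-dimensional ball of radius $\sqrt{1-\theta^2}$. The unit $d$-ball has at most twice the volume of the unit $(d-1)$-ball, so

$$
\mu\ge\frac{1-\theta}{2d}\,(1-\theta^2)^{d/2}.
$$

Let $\rho$ be the largest power of two below one tenth of this bound. Then (B.5) gives

$$
\kappa_2(t)\ge\frac{2}{64(A+2)^2\,\ln\frac1{1-\theta^2}} .
$$

As $A\to\infty$, the right side tends to $t^2/8$. ∎

**Remark B.6.** For $p=\infty$, the overlap is $2^{-D}$ regardless of $d$. The first case therefore works unchanged for any efficiently computable $D$ with $D=\omega(\log d)$, $D\le d-\lceil2d/\log_2d\rceil$ and $D(d+1)-D(d)=O(1)$. One example is $D=\lfloor\log_2^2d\rfloor$.

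### B.4 Lower bound in Theorem 4.2

Take $D=\lfloor\frac12\log_2(1/\rho)\rfloor\le d/2$, $R=1/t$ and $r=1/t+1/2$. Then $t^2D=\omega(\log d)$. For large $d$ we have $R\le d$ and $\mu=2^{-D}\ge10\rho$, and condition 1 holds as above. By Lemma B.5, Proposition B.2 applies with $\lambda=\omega(\log d)$.

A polynomial-time learner would therefore decide instances with $\lambda(d)$ inputs in time $\mathrm{poly}(d)$. Given an instance from (A2) with $n$ inputs, choose the least $d$ with $\lambda(d)\ge n$ and pad the instance. Since $\lambda(d-1)<n$, we have $\log d=o(n)$. The instance is decided in time $2^{o(n)}$, contradicting (A2). ∎
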